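# EXACT TRADE-OFFS BETWEEN SAMPLES AND MATRIX-VECTOR PRODUCTS IN COMPRESSIVE PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Principal components can be estimated from compressive measurements with one matrix-vector product per sample. We study how much more an arbitrary adaptive algorithm can achieve with $q$ products per sample. The data follow a centered Gaussian spiked model in dimension $p\to\infty$, each sample has its own Gaussian measurement matrix, and $q$ and the measurement ratio $\gamma\in(0,1)$ are fixed. For one component whose variance is a fixed multiple $\theta$ of the noise variance per coordinate, nontrivial recovery has a sharp threshold at $p/(\theta\rho)^2$ samples, where $\rho=\gamma(1-\gamma^k)/(1-\gamma^{k+1})$ and $k=\lceil q/2\rceil$. The known one-product estimator attains the threshold for $q\le2$, and unlimited computation lowers it by exactly a factor $(1+\gamma)^2$. For a fixed number of components at fixed signal-to-noise ratio, with known noise level and odd $q$, we find the leading constant of the minimax subspace error as the sample size grows.

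***Index Terms***— Compressive sensing, Principal component analysis, Matrix-vector complexity, Lower bounds, Phase transitions

## 1. INTRODUCTION

In compressive principal component analysis (PCA), each sample $x_i\in\mathbb R^p$ is seen only through $y_i=R_i^Tx_i$, where $R_i$ is a fresh $p\times m$ Gaussian matrix. Qi and Hughes [2] recover the principal components (PCs) from the projections $R_i(R_i^TR_i)^{-1}y_i$. Pourkamali Anaraki and Hughes [1] observed that the inverse can be dropped: PCA on the vectors $R_iy_i$ is still consistent, and it needs one product per sample.

Consistency does not say how much accuracy this shortcut gives up, or whether another algorithm could regain it at similar cost. Such an algorithm might estimate the PCs from all samples, use the estimate to choose its next products, and repeat. We prove lower bounds against all such strategies and give estimators that match them, for Gaussian data with $m/p\to\gamma$ and a fixed budget of $q$ products per sample.

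Our main result concerns one weak component, whose variance is $\theta$ times the noise variance per coordinate. Nontrivial recovery begins at
$$n=\frac{p}{\theta^2\gamma^2}\left(\frac{1-\gamma^{k+1}}{1-\gamma^k}\right)^2,\qquad k=\lceil q/2\rceil .$$
The estimator of [1] attains this threshold for $q=1$, and a second product does not lower it. Among algorithms with a fixed per-sample budget, that estimator also has the smallest total budget $nq$ at its threshold.

For strong components, as in the experiments of [1], the estimator can be improved by an arbitrarily large factor. Every one-product algorithm has squared error of order at least $1/n$, with a constant that does not vanish with the noise. Three products give an error proportional to the noise variance, asymptotically within a factor $1+\gamma$ of the unrestricted optimum.

Section 2 gives the model and discusses earlier work. Sections 3 and 4 treat weak and strong components, and Section 5 evaluates the formulas.

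## 2. NOTATION AND RELATION TO PRIOR WORK

We use the model of [1] with center zero. The samples are $x_i=\sum_{j\le d}w_{ij}\sigma_jv_j+z_i$ for $i\le n$, where $V=(v_1,\dots,v_d)$ has orthonormal columns, $w_{ij}\sim\mathcal N(0,1)$ and $z_i\sim\mathcal N(0,\epsilon^2I/p)$. The entries of $R_i$ are $\mathcal N(0,1/p)$, and all these variables are independent. Throughout, $m=\lfloor\gamma p\rfloor$ with $\gamma\in(0,1)$ fixed, and $p\to\infty$. Unless stated otherwise we multiply the data by $\sqrt p/\epsilon$, so that
$$x_i=a_i+z_i,\qquad z_i\sim\mathcal N(0,I),$$
where $a_i$ is the signal. We write $P_S$ for the projection onto a subspace $S$, and $P_i$ for the projection onto the range of $R_i$.

A **$q$-product algorithm** receives all the $y_i$. For each $i$ it may request at most $q$ products, each either *forward* ($R_i^Tu$) or *backward* ($R_ib$). It may be randomized, visit samples in any order, and base each request on everything seen so far. All other computation is free. When $q=\infty$, it reads the matrices in full. The lower bounds allow it to know all parameters except $V$.

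For $\tau\ge0$, define
$$s_k(\tau)=\sum_{l=1}^{k-1}\gamma^l+\frac{\gamma^k}{1+\tau},\qquad \rho_k(\tau)=\frac{s_k(\tau)}{1+s_k(\tau)}. \tag{1}$$
Then $s_{k+1}=\gamma(1+s_k)$, $s_\infty=\gamma/(1-\gamma)$ and $\rho_\infty=\gamma$.

**Prior work.** Minimax rates for compressive covariance and subspace estimation, and for the related multitask problem, are studied in [3, 4, 5]. These works do not restrict access to the $R_i$. Adaptive matrix-vector lower bounds are known for eigenvectors [6] and linear systems [7] of a single matrix.

The closest results are those of Celentano, Montanari and Wu [8] and Montanari and Wu [9]. They show that approximate message passing is optimal among Lipschitz first-order methods for estimating one signal, and the recursion for $s_k$ is its state evolution under a Gaussian prior. State evolution determines the squared error of a sample to within $o(p)$. A weak component has squared norm $O(1)$, so this precision cannot locate its threshold. One must also control the feedback between samples. We know of no earlier lower bound for compressive PCA under a product budget.

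Our proofs borrow Gaussian conditioning [10], the observation process of stochastic localization [11], the divergence chain rule for adaptive sensing [12], the conditional second moment method [13], and Wahl's equivariant van Trees argument [14]. The weights in Section 4 are in the spirit of [15].

**Two standard facts.** Define polynomials by $\pi_0=1$, $\pi_1(t)=(t-\gamma)/\sqrt\gamma$ and
$$\sqrt\gamma\,\pi_{l+1}(t)=(t-1-\gamma)\pi_l(t)-\sqrt\gamma\,\pi_{l-1}(t).$$
By induction, $\pi_l(0)=(-\sqrt\gamma)^l$. For $G=RR^T$, deterministic unit vectors $u,u'$, and fixed $l,l'$,
$$u^T\pi_l(G)\pi_{l'}(G)u'=\langle u,u'\rangle\mathbf 1\{l=l'\}+O(p^{-1/2})\quad\text{in every }L^r,\ r<\infty. \tag{2}$$
Indeed, by polarization and rotation invariance we may take $u=u'=e_1$. Bidiagonalizing $R$ while fixing $e_1$ [16] makes $G$ tridiagonal. Its leading entries are within $O(p^{-1/2})$ of those of the matrix $T$ with diagonal $(\gamma,1+\gamma,1+\gamma,\dots)$ and off-diagonal $\sqrt\gamma$. Finally, $\pi_l(T)e_1=e_{l+1}$.

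The second fact is the spiked covariance transition [17, 18]. Let $Y_i\sim\mathcal N(0,I+\beta vv^T)$ be independent, with $\|v\|=1$ and $n/p\to\alpha\in(0,\infty)$.

- The spectrum of $p^{-1}\sum_iY_iY_i^T$ tends to a Marchenko–Pastur law with right edge $(1+\sqrt\alpha)^2$. The mean of $(z-\lambda)^{-1}$ under this law equals $1/(1+\sqrt\alpha)$ when $z$ is that edge.
- If $\alpha\beta^2<1$, the top eigenvalue tends to the edge.
- If $\alpha\beta^2>1$, it separates from the others by a constant gap, and the squared inner product of its eigenvector with $v$ tends to $(\alpha\beta^2-1)/(\alpha\beta^2+\beta)$.

## 3. THE THRESHOLD FOR A WEAK COMPONENT

We first replace the products for one sample by a white-noise observation and a few scalars. Let $X(t)=tx+B(t)$, where $B$ is an independent standard Brownian motion in $\mathbb R^p$. A *probe* of $x$ is a number $\langle u,x\rangle$, where $u$ may be chosen adaptively.

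**Lemma 1.** *Fix $q<\infty$ and $\delta>0$, and let $k=\lceil q/2\rceil$. Let $x\sim\mathcal N(a,I)$, where the algorithm may know $a$. Put $s=s_k(\|a\|^2/p)+\delta$ if $q$ is odd and $s=s_k(0)+\delta$ if $q$ is even. There is a randomized rule for generating $y$ and answering products, not depending on $a$ or on the algorithm, such that the following hold uniformly in both.*

*(i) Given $x$, the transcript has exactly its true law.*

*(ii) Except with probability $O(p^{-2})$, the rule uses $x$ only through $\|x\|$, the path $(X(t))_{t\le s}$, and at most $2q$ probes.*

*(iii) Any output $\hat x$ of the algorithm satisfies $\mathbb E\|x-\hat x\|^2\ge(1-o(1))p/(1+s)$.*

*Proof.* See Appendix. □

Probes are noiseless, so they help once the algorithm can aim them at the PC. The next two lemmas will show that below the threshold it never learns where to aim.

**Lemma 2.** *Let $\omega$ have density proportional to $e^{\langle\nu,\omega\rangle}$ on the unit sphere of $\mathbb R^N$, $N\ge3$, and let $\|u\|=1$. The Kullback–Leibler (KL) divergence of the law of $\langle u,\omega\rangle$ from its law when $\nu=0$ is at most $8(\langle\nu,u\rangle^2/N+\|\nu\|^2/N^2)$.*

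*Proof.* See Appendix. □

**Lemma 3.** *Let $v$ be uniform on the unit sphere. Given $v$, let $Y=(Y_i)_{i\le n}$ be independent $\mathcal N(0,I+\beta vv^T)$ vectors, where $n/p\to\alpha$ and $0<\alpha\beta^2<1$. There is a constant $c>0$ such that, on an event $\mathcal E$ determined by $Y$ with $\mathbb P(\mathcal E)\to1$,*
$$\sup_{\|u\|=1}\mathbb E\big[e^{cp\langle u,v\rangle^2}\,\big|\,Y\big]\le e^{o(p)}.$$

*Proof.* See Appendix. □

The matching estimator applies PCA to
$$\psi_i=x_i-\frac1{s_k(0)}\sum_{l=1}^k(-\sqrt\gamma)^l\pi_l(G_i)x_i,\qquad G_i=R_iR_i^T. \tag{3}$$
The polynomial applied to $x_i$ vanishes at zero. Hence $\psi_i$ is a combination of the vectors $G_i^lR_iy_i$ with $l<k$, and it costs $2k-1$ products. For $k=1$ it equals $R_iy_i/\gamma$, as in [1]. For $k=\infty$ we set $\psi_i=P_ix_i/\gamma$, as in [2].

**Theorem 4.** *Let $d=1$ and $v=v_1$, let $\theta=p\sigma_1^2/\epsilon^2>0$ be fixed, and let $n/p\to\alpha\in(0,\infty)$. Let $q\ge1$ be fixed or infinite, $k=\lceil q/2\rceil$ and $\beta=\theta\rho_k(0)$.*

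*(a) If $\alpha\beta^2>1$, then for every $v$ the top eigenvector $\hat v$ of $\sum_i\psi_i\psi_i^T$ satisfies*
$$\langle\hat v,v\rangle^2\to\frac{\alpha\beta^2-1}{\alpha\beta^2+\beta}\quad\text{in probability.}$$

*(b) If $\alpha\beta^2<1$ and $v$ is uniform on the sphere, then every $q$-product algorithm with unit output $\hat v$ satisfies $\mathbb E\langle\hat v,v\rangle^2\to0$.*

*Proof.* Here $a_i=\sqrt\theta\,w_iv$.

**Part (a).** Put $s=s_k(0)$. By (2), or by concentration of the beta distribution when $k=\infty$,
$$\langle\psi_i,x_i\rangle/\|x_i\|^2\to1,\qquad \|\psi_i\|^2/\|x_i\|^2\to1+1/s,$$
in probability and uniformly in $i\le n$. Given $x_i$, the law of $\psi_i$ is invariant under rotations fixing $x_i$. We may therefore take its component orthogonal to $x_i$ to point along $P_{x_i^\perp}g_i$, where $g_i$ is standard Gaussian and independent of $x_i$. This gives
$$\psi_i=(1+o(1))x_i+(s^{-1/2}+o(1))g_i,$$
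with scalar errors that are uniform in $i$.

The matrices $(x_i)$ and $(g_i)$ have operator norm $O(\sqrt p)$. So $(\psi_i)$ is within $o(\sqrt p)$ of $(x_i+g_i/\sqrt s)$ in operator norm. The columns of the latter are Gaussian with covariance proportional to $I+\beta vv^T$. The spiked covariance transition and its spectral gap prove (a).

**Part (b), finite $q$.** Choose $s>s_k(0)$ such that $\beta'=\theta s/(1+s)$ still satisfies $\alpha\beta'^2<1$.

*Step 1: reduction.* Run the rule of Lemma 1 independently for each sample. Given all signals and the randomness of the other samples, sample $i$ faces a single-sample $q$-product algorithm. So, except with probability $O(n/p^2)$, the output is computed from the norms, the paths up to time $s$, and $2q$ probes per sample. Each path can be generated from its endpoint with an independent Brownian bridge. Put
$$Y_i=\frac{X_i(s)}{\sqrt{s(1+s)}},\qquad \zeta_i=\sqrt{1+s}\,x_i-\sqrt s\,Y_i.$$
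Given $v$, the $Y_i$ are independent $\mathcal N(0,I+\beta'vv^T)$. Given $(v,w,Y)$, the $\zeta_i$ are independent $\mathcal N(\mu_i,I)$, with $\mu_i=a_i/\sqrt{1+s}$. One probe of $\zeta_i$ along $Y_i$ converts $\|\zeta_i\|$ into $\|x_i\|$.

It thus suffices to treat an algorithm that sees $Y$ and all $\|\zeta_i\|$, and then makes probes $\langle u_t,\zeta_{i_t}\rangle$ for $t=1,\dots,t_*=(2q+1)n$. We may assume that it is deterministic and makes exactly $2q+1$ orthonormal probes of each sample.

*Step 2: aiming requires information.* Let $\mathbb P$ be the true law. Let $\mathbb Q$ give $(v,w,Y)$ the same law, but make the $\zeta_i$ standard Gaussian and independent of everything else. Let $D_t$ be the KL divergence of $\mathbb P$ from $\mathbb Q$ on $(v,w,Y)$, the norms, and the first $t$ probes.

Under $\mathbb Q$, the norms and probes are independent of $v$ given $Y$. Let $u$ be any unit vector computed after $t$ probes. Apply $\mathbb E_{\mathbb P}f\le D_t+\log\mathbb E_{\mathbb Q}e^f$ to $f=cp\langle u,v\rangle^2\mathbf 1_{\mathcal E}$. Lemma 3 gives
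$$\mathbb E\langle u,v\rangle^2\le \frac{D_t}{cp}+o(1), \tag{4}$$
uniformly in $t$ and the algorithm. It remains to prove $D_{t_*}=o(p)$.

*Step 3: information requires aiming.* The law of $\|\zeta_i\|$ is unchanged if $\mu_i$ is rotated uniformly at random. Let $\mu,\mu'$ be two independent such rotations. Then $\mathrm{KL}\le\log(1+\chi^2)$ bounds the divergence of this norm by $\log\mathbb Ee^{\langle\mu,\mu'\rangle}\le\|\mu_i\|^4/(2p)$. Hence $D_0=O(1)$.

Consider probe $t$. Let $i=i_t$, let $S$ be the span of the earlier probe directions for this sample, and let $r=\|P_{S^\perp}\zeta_i\|$. Given $(v,w)$ and the past, $P_{S^\perp}\zeta_i/r$ is uniform on the unit sphere of $S^\perp$ under $\mathbb Q$. Under $\mathbb P$ it has the law in Lemma 2, with $\nu=rP_{S^\perp}\mu_i$. The chain rule gives
$$D_t-D_{t-1}\le C\,\mathbb E\big[\xi_{i_t}\big(\langle u_t,v\rangle^2+1/p\big)\big],\qquad \xi_i=w_i^2\|\zeta_i\|^2/p. \tag{5}$$

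*Step 4: combining the two bounds.* Fix $K\ge1$. The variable $\xi_i$ is bounded in $L^2$, and $\|\zeta_i\|^2\le2p$ with probability tending to one. Hence
$$\mathbb E[\xi_i\mathbf 1\{\xi_i>K\}]\le Ce^{-K/5}+o(1).$$
Sum (5) over $t_0<t\le t_1$. Use (4) for the terms with $\xi_{i_t}\le K$. For the others, use the tail bound and the fact that each sample is probed $2q+1$ times. With $C$ independent of $K$,
$$D_{t_1}\le D_{t_0}+Cpe^{-K/5}+o(p)+\frac{CK}p\sum_{t_0\le t<t_1}D_t .$$
If $t_1-t_0\le p/(10C)$, the discrete Grönwall inequality yields
$$D_{t_1}\le\big(D_{t_0}+Cpe^{-K/5}+o(p)\big)e^{K/10}.$$
Suppose $D_{t_0}=o(p)$. Letting $p\to\infty$ and then $K\to\infty$ gives $D_{t_1}=o(p)$. A bounded number of such intervals covers $[0,t_*]$, so $D_{t_*}=o(p)$. Now apply (4) to $\hat v$.

**Part (b), $q=\infty$.** Let $L(v,w)$ be the likelihood ratio of the data $(R_i,P_ix_i)_{i\le n}$ against the model with $\theta=0$. Let $\bar L$ be its prior mean, so that $\mathbb P(\bar L<1/p)\le1/p$. Draw $(v',w')$ from the posterior. The joint law of the data and both parameter pairs has density $L(v,w)L(v',w')/\bar L$ relative to null data and two independent prior draws.

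Given the matrices, the null mean of the numerator is $\exp(\theta\sum_iw_iw_i'v'^TP_iv)$. Averaging over $w'$ gives
$$\exp\Big(\frac{\theta^2}2\sum_iw_i^2(v'^TP_iv)^2\Big). \tag{6}$$
Write $P_iv=\gamma_iv+\sqrt{\gamma_i(1-\gamma_i)}\,\omega_i$, where the $\omega_i$ are independent uniform unit vectors in $v^\perp$. On an event $\mathcal G$ determined by $(v,w,(P_i))$, of probability tending to one, we have
$$\max_i|\gamma_i-\gamma|=o(1),\quad \max_i|w_i|\le\log p,\quad \|w\|^2=n+o(n),\quad \|(\omega_i)\|_{\rm op}=O(1).$$
On $\mathcal G$, expression (6) is at most $\exp(p\alpha\beta^2\langle v,v'\rangle^2/2+o(p))$ for all unit $v'$. Under independent prior draws, $\langle v,v'\rangle$ has density at most $C\sqrt p\,e^{-(p-3)t^2/2}$ at $t$. Thus, for each $\delta>0$,
$$\mathbb P\big(\mathcal G,\ \bar L\ge1/p,\ |\langle v,v'\rangle|>\delta\big)\le e^{-p(1-\alpha\beta^2)\delta^2/2+o(p)}\to0.$$
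If $\Gamma$ is the posterior mean of $vv^T$, then $\mathbb E\langle\hat v,v\rangle^2\le\mathbb E\|\Gamma\|_F\le(\mathbb E\langle v,v'\rangle^2)^{1/2}\to0$. □

## 4. THE MINIMAX ERROR FOR STRONG COMPONENTS

Now let $d$, the $\sigma_j>0$ and $\epsilon>0$ be fixed, so that the signal-to-noise ratio of [1] is constant. Then $a_i=\sqrt p\,Vc_i$, where the $c_i$ are independent copies of $c\sim\mathcal N(0,\operatorname{diag}(\sigma_j^2/\epsilon^2))$. An algorithm outputs a rank-$d$ orthogonal projection $\hat\Pi$. Define
$$\mathcal L_j=\mathbb E\|(I-\hat\Pi)v_j\|^2,\qquad J=\mathbb E\big[\rho_k(\|c\|^2)\,cc^T\big]=\operatorname{diag}(J_1,\dots,J_d).$$
The next two theorems show that the minimax value of $\mathcal L_j$ with $2k-1$ products is $(1+o(1))/(nJ_j)$ as $n,p\to\infty$.

**Theorem 5.** *Let $q=2k-1$ be fixed, or let $q=k=\infty$. If $V$ is uniformly distributed, every $q$-product algorithm satisfies, uniformly in $n$,*
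$$\mathcal L_j\ge\frac{1-o(1)}{1+nJ_j},\qquad j=1,\dots,d.$$

*Proof.* Complete $V$ to a Haar orthogonal matrix $O=(v_1,\dots,v_p)$, and write $\mathcal H=(O,c_1,\dots,c_n)$. Let $\hat z_i$ be the mean of $z_i$ given $\mathcal H$ and the transcript, which includes the algorithm's random seed. Lemma 1(iii), applied to $a_i+\hat z_i$ with $\delta$ arbitrarily small, gives
$$\mathbb E[\|\hat z_i\|^2\mid\mathcal H]=p-\mathbb E[\|z_i-\hat z_i\|^2\mid\mathcal H]\le p\big(\rho_k(\|c_i\|^2)+o(1)\big).$$
For $q=\infty$ the same bound holds because $\hat z_i=P_iz_i$.

Given $\mathcal H$, the pairs $(z_i,R_i)$ are independent. Each answer depends only on the past and on one pair, so they remain independent given the transcript. For $i\ne i'$ it follows that $\mathbb E[\langle\hat z_i,\hat z_{i'}\rangle\mid\mathcal H]=\mathbb E[\langle z_i,z_{i'}\rangle\mid\mathcal H]=0$. Thus $h=\sum_ic_{ij}\hat z_i$ satisfies $\mathbb E\|h\|^2\le np(J_j+o(1))$.

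For $l>d$, rotate the columns $v_j,v_l$ in their plane. Haar invariance leaves $\mathbb E[v_j^T\hat\Pi v_l]$ unchanged. Differentiate this expectation using the Gaussian density of the complete data $(x_i)$ given $\mathcal H$, whose score is $\sqrt p\sum_ic_{ij}\langle v_l,z_i\rangle$. Conditioning on $\mathcal H$ and the transcript, we obtain
$$\mathbb E\big[v_j^T\hat\Pi v_j-v_l^T\hat\Pi v_l\big]=\sqrt p\;\mathbb E\big[(v_j^T\hat\Pi v_l)\langle v_l,h\rangle\big].$$
Put $f=v_j^T\hat\Pi v_j$. Since $\hat\Pi$ is a rank-$d$ projection, $\sum_{l>d}(v_j^T\hat\Pi v_l)^2\le f(1-f)$ and $\sum_{l>d}v_l^T\hat\Pi v_l\le d$. Sum over $l>d$, divide by $p$, and apply the Cauchy–Schwarz and Jensen inequalities:
$$1-\mathcal L_j-\frac{2d}p\le\sqrt{\mathcal L_j(1-\mathcal L_j)\,n(J_j+o(1))}.$$
If $1-\mathcal L_j\le p^{-1/2}$, the claim is immediate. Otherwise, squaring gives $1-\mathcal L_j\le(1+o(1))nJ_j\mathcal L_j$. □

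The matching estimator uses a pilot estimate to subtract the signal before the later products. For the rest of this section, scale the data so that $x=Vc+z$ with $z\sim\mathcal N(0,I/p)$.

Let $\hat V$ contain the top $d$ eigenvectors from the method of [1], applied to $n_0=\lceil n\min(n,p)^{-1/4}\rceil$ samples. For each remaining sample, put $\hat c=\hat V^TRy/\gamma$, $\tau=\|\hat c\|^2$ and
$$\psi=x-\frac1{s_k(\tau)}\left[\sum_{l=1}^{k-1}(-\sqrt\gamma)^l\pi_l(G)(x-\hat V\hat c)+\frac{(-\sqrt\gamma)^k}{1+\tau}\pi_k(G)x\right]. \tag{7}$$
By (1), the coefficient of $G^0x$ vanishes. So $\psi=\sum_{l<k}G^l(\lambda_lRy+\lambda_l'\hat V\hat c)$ for known scalars $\lambda_l,\lambda_l'$, and Horner's rule computes it with $2k-1$ products. Let $\bar Z$ be the average of $Z=\rho_k(\tau)\psi\hat c^T$ over these samples. Let $\hat\Pi$ project onto a $d$-dimensional space containing the columns of $\bar Z$.

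**Theorem 6.** *Let $k$ be fixed, let $d$ and $\epsilon$ be known, and let $n,p\to\infty$ at any relative rate. This $(2k-1)$-product algorithm satisfies $\mathcal L_j\le(1+o(1))/(nJ_j)$ for every $j$, uniformly in $V$.*

*Proof.* The output depends only on the span of $\hat V$, so choose its orthonormal basis to minimize $\eta=\|\hat V-V\|_F$. By [1, Theorem 3], $\mathbb E[Gxx^TG]$ equals $(m^2+m)p^{-2}\,V\mathbb E[cc^T]V^T$ plus a multiple of $I$. All moments of $\|Gx\|$ are bounded. The fourth moment bound for independent sums and the Davis–Kahan theorem therefore give $\mathbb E\eta^4=O(n_0^{-2})=o(1/n)$.

*Moments.* Write $\mathbb E'$ for expectation given $\hat V$. Since $\rho_k/s_k\le1$, all conditional moments of $\|Z\|_F$ are bounded uniformly. As $p\to\infty$ and $\eta\to0$, (2) gives $\hat c\to c$ and $V^T\psi\to c$. Also $x-\hat V\hat c=z+o(1)$, $\|z\|^2\to1$ and $\|x\|^2\to1+\|c\|^2$. The orthogonality in (2), with $s=s_k(\|c\|^2)$, then gives
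$$\|P_{V^\perp}\psi\|^2\to1+\frac1{s^2}\Big(\sum_{l=1}^{k-1}\gamma^l+\frac{\gamma^k}{1+\|c\|^2}\Big)=\frac1{\rho_k(\|c\|^2)}.$$
Consequently,
$$V^T\mathbb E'Z\to J,\qquad \mathbb E'[Z^TP_{V^\perp}Z]\to J. \tag{8}$$

*Bias.* Let $e$ be a unit vector orthogonal to $V$, and let $H=I-2ee^T$. The map $(x,G)\mapsto(Hx,HGH)$ preserves the law of a sample. Showing the dependence of $Z$ on the pilot, we get $\mathbb E'[e^TZ(H\hat V)]=-\mathbb E'[e^TZ(\hat V)]$. Hence
$$2\,\mathbb E'[e^TZ(\hat V)]=\mathbb E'\big[e^TZ(\hat V)-e^TZ(H\hat V)\big].$$
Each term of $e^TZ$ is a function of $\hat c$ with polynomially bounded gradient, times a scalar. This scalar is either $e^T\pi_l(G)x$ with $l\ge0$, or $e^T\pi_l(G)\hat v$ with $l\ge1$ and $\hat v$ a column of $\hat V$. By (2) and $e^Tx=e^Tz$, all these scalars are $O(p^{-1/2})$ in every $L^r$.

Replacing $\hat V$ by $H\hat V$ changes $\hat c$ by $O(\eta\|Gx\|)$. It changes $e^T\pi_l(G)\hat v$ by $2(e^T\hat v)\,e^T\pi_l(G)e=O(\eta p^{-1/2})$. Hölder's inequality now gives
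$$\|P_{V^\perp}\mathbb E'Z\|_F=O(\eta p^{-1/2}). \tag{9}$$

*Error.* Put $\hat J=V^T\bar Z$ and $F=P_{V^\perp}\bar Z$. By (9), the mean squared bias of $F$ is $O(1/(n_0p))=o(1/n)$. With (8) and $n_0=o(n)$, this gives $\mathbb E[F^TF]=(J+o(1))/n$.

Fix a small $\delta>0$. By (8) and the fourth moment bounds, $\|\hat J-J\|\le\delta$ except with probability $o(1/n)$. On that event, the range of $\bar Z$ contains $\bar Z\hat J^{-1}e_j=v_j+F\hat J^{-1}e_j$. Therefore
$$\mathcal L_j\le J_j^{-2}\,\mathbb E\|Fe_j\|^2+O(\delta)\,\mathbb E\|F\|_F^2+o(1/n).$$
Letting $\delta\to0$ proves the claim. □

## 5. NUMERICAL CONSEQUENCES

The table evaluates $(\gamma/\rho_k(0))^2$, the sample threshold of Theorem 4 relative to unlimited computation.

| $\gamma$ | $q=1,2$ | $q=3,4$ | $q=5,6$ |
|---|---|---|---|
| 0.1 | 1.210 | 1.018 | 1.002 |
| 0.3 | 1.690 | 1.143 | 1.039 |
| 0.5 | 2.250 | 1.361 | 1.148 |

The total budget at the threshold is $qp/(\theta\rho_k(0))^2$. We have $\rho_2(0)/\rho_1(0)=(1+\gamma)^2/(1+\gamma+\gamma^2)\le4/3$, and $\rho_k(0)/\rho_1(0)<2$ for all $k$. Since $(4/3)^2<3$ and $2^2<5$, the total is smallest at $q=1$ for every $\gamma$.

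For strong components and one product, $\rho_1(\tau)=\gamma/(1+\gamma+\tau)$, so $\sum_jJ_j<\gamma$. Theorem 5 and convexity give
$$\sum_j\mathcal L_j\ge(1-o(1))\frac{d^2}{d+\gamma n}$$
for every fixed noise level, however small. With three products, $\rho_2(\tau)\ge\gamma/(1+\gamma)$, and Theorem 6 gives
$$\mathcal L_j\le(1+\gamma+o(1))\frac{\epsilon^2}{\gamma n\sigma_j^2}.$$
As $n\to\infty$, this is $1+\gamma$ times the lower bound for $q=\infty$.

## 6. CONCLUSIONS

For one weak component, the estimator of [1] has the best threshold possible with two products per sample, and unlimited computation improves it by exactly $(1+\gamma)^2$. For strong components, three products beat one by a factor that is unbounded as the noise decreases.

The results assume Gaussian data and matrices, a known center and a fixed measurement ratio. We have not determined the best accuracy above the weak threshold, or the strong-component constant for even $q$. We also leave open the case of one budget pooled over all samples, and the corresponding questions for Gaussian mixtures.

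## APPENDIX

**Proof of Lemma 1.** Put $A=\sqrt p\,R^T$. We may assume that the forward queries are orthonormal, and likewise the backward queries. Let $W\subset\mathbb R^p$ and $U\subset\mathbb R^m$ be their current spans, and define
$$\ell=\|P_{W^\perp}x\|,\qquad e=P_{W^\perp}x/\ell,\qquad r=P_{U^\perp}Ae=P_{U^\perp}(Ax-AP_Wx)/\ell.$$
The rule probes $x$ along each forward query, so it knows $\ell$ and $r$. By Gaussian conditioning, given $x$ and the transcript, the block of $A$ from $(W+\mathbb Rx)^\perp$ to $U^\perp$ is standard Gaussian.

*The rule.* Start with $Ax=\|x\|g$ for a standard Gaussian $g$, and set a clock to $t=0$.

For a forward query $u\perp W$, the vector $P_UAu$ is already known. Put $\lambda=\langle u,e\rangle$ and answer with $P_{U^\perp}Au=\lambda r+\sqrt{1-\lambda^2}\,g$, where $g$ is a fresh standard Gaussian on $U^\perp$. The state becomes
$$\ell'^2=(1-\lambda^2)\ell^2,\qquad r'=\sqrt{1-\lambda^2}\,r-\lambda g. \tag{10}$$

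For a backward query $b\perp U$, the vector $P_WA^Tb$ is known. The remainder must have the law of $\kappa e+g$, where $\kappa=\langle b,r\rangle$ and $g$ is standard Gaussian on $(W+\mathbb Rx)^\perp$. Put
$$\Delta=(|\kappa|+\log p)^2/\ell^2,\qquad h_1=P_{W^\perp}\big(X(t+\Delta)-X(t)\big)/\sqrt\Delta,$$
and advance the clock by $\Delta$. Let $h_2$ be a fresh standard Gaussian on $W^\perp$.

Given $x$ and the past, $h_j=\kappa_je+g_j$, where $\kappa_1\sim\mathcal N(|\kappa|+\log p,1)$. The vectors $g_1,g_2$ are independent copies of $g$, independent of $(\kappa_1,\kappa_2)$. Two probes reveal $\kappa_j=\langle h_j,x\rangle/\ell$. If $\kappa_1\ge|\kappa|$, choose $\phi$ as a function of $(\kappa,\kappa_1,\kappa_2)$ such that $\kappa_1\cos\phi+\kappa_2\sin\phi=\kappa$. Then $h_1\cos\phi+h_2\sin\phi$ has exactly the required law, and $\|r'\|^2=\|r\|^2-\kappa^2$.

If $\kappa_1<|\kappa|$ or $\ell=0$, the rule *fails*: it reads $x$ and draws all remaining answers from their true law. This proves (i). The first kind of failure has probability $O(p^{-2})$, and the bound on $\ell$ below controls the second. From now on, statements hold except with probability $O(p^{-2})$.

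*The clock.* Put $\Phi=(m-\|r\|^2)/\ell^2$. Gaussian tail bounds give $\|r\|^2=O(p)$ throughout, and $m-\|r\|^2=O(\sqrt p\log p)$ initially. At a forward query, (10) gives
$$m-\|r'\|^2=(1-\lambda^2)(m-\|r\|^2)+O(\sqrt p\log p).$$
At a backward query, $\Phi$ increases by $\kappa^2/\ell^2=\Delta-O(\sqrt p\log p)/\ell^2$. So each query changes $t-\Phi$ by $O(\sqrt p\log p)/\ell'^2$. Since $\ell$ never increases and $\Phi\le m/\ell^2$,
$$t\le(m+o(p))/\ell^2. \tag{11}$$

*The distance.* Let $s'\ge0$ be deterministic. Suppose that a subspace $W'$ of bounded dimension is computed from $a$, $\|x\|$, the path up to $s'$, a bounded number of probes, and independent randomness. We claim that
$$\operatorname{dist}(x,W')^2\ge(1-o(1))\,p/(1+s'). \tag{12}$$
Write $x=\bar x+\zeta/\sqrt{1+s'}$, where $\bar x=(a+X(s'))/(1+s')$. Then $\zeta$ is standard Gaussian and independent of the path. Add a first probe along $\bar x$, after which knowing $\|x\|$ is equivalent to knowing $\|\zeta\|$. Add final probes spanning $W'$. Orthonormalize the probes, pad their number to a constant $b_0$, and let $S$ be their span.

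Given $\|\zeta\|$ and the earlier probes, the unprobed part of $\zeta$ is uniform on a sphere. So the norm and the successive probes have the same joint law as the norm and the first $b_0$ coordinates. Hence $\|P_{S^\perp}\zeta\|^2\sim\chi^2_{p-b_0}$. As $S$ contains $\bar x$ and $W'$, this proves (12).

*Counting runs.* Split the backward queries into maximal consecutive runs. There are at most $k$ runs, and $\ell$ is constant during each. Suppose the clock is at most $s'$ when a run begins. Apply (12) to the procedure that halts upon failure or before its clock passes $s'$. With (11), this shows that the run ends by time $\gamma(1+s')+o(1)$. By induction, the clock is at most $s_j(0)+o(1)$ after $j$ runs. This proves (ii) for even $q$.

Let $q=2k-1$. If the first query is forward, there are at most $k-1$ runs, and the clock is at most $\sum_{l=1}^{k-1}\gamma^l+o(1)\le s$. If it is backward, the first run has $\ell^2=\|x\|^2\ge(1-o(1))(p+\|a\|^2)$. The induction then starts from $s_1(\|a\|^2/p)$ and ends at $s_k(\|a\|^2/p)$. This proves (ii) for odd $q$. Finally, (iii) follows from (ii) and (12) with $W'=\mathbb R\hat x$. □

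**Proof of Lemma 2.** Let $D$ be the KL divergence of $\omega$ from the uniform law, and let $\mathbb E_0$ denote expectation under that law. We use $1\le\mathbb E_0e^{\langle\nu,\omega\rangle}\le e^{\|\nu\|^2/(2N)}$. The lower bound gives $D\le\mathbb E\langle\nu,\omega\rangle$. The upper bound at $2\nu$ and the variational formula give $2\mathbb E\langle\nu,\omega\rangle\le D+2\|\nu\|^2/N$. Hence $D\le2\|\nu\|^2/N$.

Carlen, Lieb and Loss [19] proved that, for any law on the sphere, the KL divergences of the $N$ coordinate marginals from their uniform counterparts sum to at most twice the divergence of the full law. Assume $\nu\ne0$, and put $\lambda=\langle\nu,u\rangle/\|\nu\|$ and $L=\min(\lfloor\lambda^{-2}\rfloor,N-1)$. In some orthonormal basis, the first $L$ coordinates of $\nu/\|\nu\|$ all equal $\lambda$. Each corresponding coordinate of $\omega$ has the law of $\langle u,\omega\rangle$. The required divergence is therefore at most $2D/L$, and $1/L\le2\lambda^2+2/N$. □

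**Proof of Lemma 3.** Put $b=\beta/(1+\beta)$ and $M=(b/p)\sum_iY_iY_i^T$. The posterior density of $v$ is proportional to $e^{pv^TMv/2}$. The top eigenvalue of $M$ tends to $b(1+\sqrt\alpha)^2$. At this edge, the limiting Stieltjes transform equals $1/(b(1+\sqrt\alpha))$, which exceeds one precisely because $\alpha\beta^2<1$. So there are constants $z,\Delta>0$ such that, on an event $\mathcal E$ of probability tending to one,
$$\Delta I\preceq zI-M\preceq zI,\qquad p^{-1}\operatorname{tr}(zI-M)^{-1}=1+o(1).$$

Fix $Y$ in $\mathcal E$, and let $g\sim\mathcal N(0,p^{-1}(zI-M)^{-1})$. By Chebyshev's inequality there is a deterministic $\delta_p\to0$ such that $|\|g\|-1|\le\delta_p$ with probability at least $1/2$. Given this event, the density of $g/\|g\|$ at $v$ is proportional to
$$\int_{1-\delta_p}^{1+\delta_p}r^{p-1}e^{-pr^2v^T(zI-M)v/2}\,dr.$$
After normalization, it is within a factor $e^{o(p)}$ of the posterior density, uniformly in $v$. The variance of $\langle u,g\rangle$ is at most $1/(p\Delta)$. Taking $c=\Delta/8$, we conclude that
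$$\mathbb E\big[e^{cp\langle u,v\rangle^2}\mid Y\big]\le2e^{o(p)}\,\mathbb Ee^{2cp\langle u,g\rangle^2}\le2\sqrt2\,e^{o(p)}.\qquad\square$$
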